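# Sharp Bounds on Peak Error Amplification in Zero-Padded Zero-Phase Iterative Learning Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero padding gives noncausal zero-phase Iterative Learning Control (ILC) a Symmetric Banded Toeplitz (SBT) transition matrix. An $H_\infty$ condition on its symbol then guarantees convergence. We determine how much the *peak* error can grow under this condition alone, when the plant model is exact. If the matrix has half-bandwidth at most $r$ and its symbol has $H_\infty$ norm $\rho$, then its $k$th power has maximum norm at most $Cr\rho^k$. The constant $C$ does not depend on the plant, the filters, the trial length or $k$. For the prototype law started from zero input, the peak tracking error grows by a factor of at most $Cr\log r$. This bound extends to filtered laws, with an explicit conditioning factor. Prototype designs attain both orders, $r$ and $r\log r$. The logarithm is caused by the ends of the trial and is absent in the infinite-time model.

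## Nomenclature

Bold symbols denote matrices and vectors in the lifted domain. The variable $z$ is the unit **delay**, and $z=e^{i\theta}$ on the unit circle. A function on the circle is identified with its sequence of Fourier coefficients, and $\|\cdot\|_p$ is the sequence norm or the induced matrix norm.

The projections $P_+$, $P_-$ and $P_n$ keep the frequencies $t\ge0$, $t<0$ and $0\le t<n$. The $n\times n$ Toeplitz matrix with symbol $a$ is $\mathbf T_n(a)$. Unless a measure is shown, $\int$ is the mean over the circle.

We write $\tilde u$ for the conjugate function, $\mathcal P[u]$ for the Poisson integral, and $\Phi^*(\theta)=\sup_{0\le t\le1}|\Phi(te^{i\theta})|$. The maximal function over arcs is $M$ for Lebesgue measure and $M_\mu$ for a measure $\mu$. The symbols $C$, $\lesssim$ and $\approx$ involve absolute constants unless stated otherwise.

## I. Introduction

ILC corrects the input of a repeated task using the error recorded in the previous trial. It is well known that a convergent law can pass through very large errors on the way [2]. Frequency domain conditions for finite trials are studied in [3], [4], and transient growth is analyzed through pseudospectra in [5]. The effect of non-minimum phase zeros on gradient laws is described in [6].

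Krishnamoorthy and Tsao [1] padded the input with zeros so that a noncausal zero-phase law has an SBT transition matrix $\mathbf A$, with symbol $A=a_0+\sum_{l=1}^r a_l(z^l+z^{-l})$. They gave two tests:

1) If $\rho=\max|A|<1$ on the circle, the iteration converges for every trial length.
2) If $|a_0|+2\sum_l|a_l|<1$ and the input is unfiltered, a filtered version of the error decreases monotonically in the maximum norm.

Loop shaping delivers the first condition, but a machining tolerance is a bound on the peak error. The second condition can fail for every positive learning gain, and it does not prevent the tracking error itself from growing (Section VI). We therefore ask: *under the first condition alone, what is the worst amplification of the peak error, over all designs, trial lengths and iterations?*

Norm equivalence and bandedness give $\|\mathbf A^k\|_\infty\le\min(\sqrt n,\sqrt{2kr+1})\,\rho^k$ for trials of length $n$. This prefactor is not uniform. Uniform bounds for convolution powers on the whole line go back to Thomée [7] and were refined in [8], [9]. Half-line results for transport schemes are given in [10], [11]. In these works the scheme is fixed, and the constants depend on it.

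The closest bound that is uniform in the system is due to Boyd and Doyle [12]: the peak gain of a stable filter of order $m$ is at most $2m+1$ times its $H_\infty$ norm. Used inside a contour integral, it handles the bi-infinite time axis. It does not apply to finite trials, since the resolvent of $\mathbf A$ is not time invariant.

We show that the worst amplification has order exactly $r$ for the learning state. For the tracking error of the prototype law, with an exact model and zero initial input, it has order exactly $r\log r$. To our knowledge, no bound depending only on $r$ was known for finite trials. The main difficulty is that powers require the resolvent at complex points. There the two spectral factors have different moduli, and their ratio has no absolute bound. We control this ratio on average, with respect to a measure built from the roots of the symbol.

Section II states the results. Section III reduces the upper bounds to a resolvent estimate, which is proved in Section IV. Section V constructs the worst designs, and Section VI gives two examples. Three lemmas are proved in the Appendices.

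## II. Problem Setup

### A. Zero-Padded Learning Law

As in [1], the invertible part of the plant is cancelled exactly. What remains is a real polynomial $G^-(z)=g_0+\dots+g_\nu z^\nu$. Let $Q_u$ and $Q_e$ be real zero-phase FIR filters of orders $n_u$ and $n_e$, and let $\alpha>0$. Fix an integer $r\ge\max(2,n_u,n_e+\nu)$.

The state $\bar{\mathbf u}_k\in\mathbb R^n$ is padded with $\nu$ zeros at each end by the matrix $\mathbf N$. Put $\mathbf H=\mathbf G^-\mathbf N$ and $\mathbf F=\alpha\mathbf H^T\mathbf Q_e$. For a reference $\mathbf y_d$, the law is

$$\mathbf e_k=\mathbf y_d-\mathbf H\bar{\mathbf u}_k,\qquad \bar{\mathbf u}_{k+1}=\mathbf Q_u\bar{\mathbf u}_k+\mathbf F\mathbf e_k=\mathbf A\bar{\mathbf u}_k+\mathbf F\mathbf y_d .$$

Number the inputs by $0\le l<n$ and the outputs by $-\nu\le t<n+\nu$. Then $\mathbf H_{t,l}=g_{t-l}$, and $\mathbf F_{l,t}$ is the coefficient of $z^{l-t}$ in

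$$V(z)=\alpha G^-(z^{-1})Q_e(z).$$

Moreover $\mathbf A=\mathbf T_n(A)$, where $A=Q_u-\alpha Q_e|G^-|^2$ on the circle [1, Theorem 1]. We set $\rho=\max|A|$. The *prototype* law is the case $Q_u=Q_e=1$.

### B. Main Results

**Theorem 1.**

(a) Let $A$ be any real even trigonometric polynomial of degree at most $r$, and let $\rho=\max|A|$. For all $n,k\ge1$,
$$\|\mathbf T_n(A)^k\|_\infty\le Cr\rho^k .$$

(b) For every $r\ge4$ and $\varepsilon>0$, some prototype design with $\nu\le r$ and $\rho<1$ has $\|\mathbf A^k\|_\infty>\lfloor r/2\rfloor-1-\varepsilon$ for some $n$ and $k$.

Thus, when $\rho<1$, the peak of $\bar{\mathbf u}_k-\bar{\mathbf u}_\infty$ decays at the rate read from the frequency response, with prefactor $Cr$. When $Q_u=1$, the same holds for the filtered error $\mathbf F\mathbf e_k=\mathbf A^k\mathbf F\mathbf e_0$ of [1].

For the tracking error, assume $\rho<1$ and define

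$$\kappa_1=\max\frac{|G^-|}{\sqrt{1-A}},\qquad \kappa_2=\max\frac{|V|}{\sqrt{1-A}},\qquad \kappa=\kappa_1\kappa_2 .$$

The prototype law has $\kappa=1$. For low-pass designs with $Q_u\le Q_e$, $0\le Q_e\le1$ and $\alpha|G^-|^2\le2$, we have $\kappa\le\sqrt2$. Indeed, $1-A$ then dominates both $\alpha|G^-|^2/2$ and $\alpha Q_e^2|G^-|^2$.

**Theorem 2.** Let $\bar{\mathbf u}_0=\mathbf 0$.

(a) If $\rho<1$, then for all $n$, $k$ and $\mathbf y_d$,
$$\|\mathbf e_k\|_\infty\le(1+C\kappa\, r\log r)\,\|\mathbf e_0\|_\infty .$$

(b) For every $r\ge2$, there are a prototype design with $\nu=r$ and $\rho<1$, a trial length and a reference such that $\|\mathbf e_k\|_\infty>\frac14 r\log r\,\|\mathbf e_0\|_\infty$ for all large $k$.

On the bi-infinite time axis, the prototype law gives $e_k=A^ke_0$. Letting $n\to\infty$ in Theorem 1 bounds this amplification by $Cr$. The logarithm is therefore due to the ends of the trial, and it persists in the converged error.

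## III. Peak Transient Analysis

### A. Resolvent Estimate

**Proposition 3.** Let $a\ge0$ be a real even trigonometric polynomial of degree at most $r$. Let $\lambda\ne0$ satisfy $|\arg\lambda|\le3\pi/4$, and put $\mathbf T=\mathbf T_n(a+\lambda)$.

(i) $\|\mathbf T^{-1}\|_1\le Cr/|\lambda|$.

(ii) Let $X,Y$ be real Laurent polynomials with frequencies in $[-r,r]$, such that $|X|,|Y|\le\sqrt{a+|\lambda|}$ on the circle. For every $j\in\mathbb Z$, the polynomial $y=\mathbf T^{-1}P_n(z^jY)$ satisfies $\|Xy\|_1\le Cr\log r$.

### B. Proofs of the Upper Bounds

Fix $k\ge1$. Let $\Gamma$ be the positively oriented square with vertices $\pm(1+1/k)$ and $\pm i(1+1/k)$. Its right half consists of the points $s=(1+1/k)(1-t\pm it)$, $0\le t\le1$. There

$$|\arg(s-1)|\le3\pi/4,\qquad |s-1|\gtrsim 1/k+t,\qquad |s|^k\le e^{1-kt(1-t)} .$$

Set $\lambda(s)=s-1$ on the right half and $\lambda(s)=-s-1$ on the left half. By symmetry,

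$$\int_\Gamma\frac{|s|^k}{|\lambda(s)|}\,|ds|\lesssim\int_0^1\frac{e^{-kt(1-t)}}{1/k+t}\,dt\lesssim1. \tag{1}$$

Suppose $\rho\le1$. On the right and left halves respectively,

$$s\mathbf I-\mathbf A=\mathbf T_n(1-A+\lambda),\qquad s\mathbf I-\mathbf A=-\mathbf T_n(1+A+\lambda).$$

Proposition 3 therefore applies to $\mathbf R(s)=(s\mathbf I-\mathbf A)^{-1}$. This matrix is symmetric, so its $1$-norm and $\infty$-norm agree.

*Proof of Theorem 1(a).* By scaling we may take $\rho=1$. Insert (i) and (1) into $\mathbf A^k=\frac1{2\pi i}\oint_\Gamma s^k\mathbf R(s)\,ds$. ∎

*Proof of Theorem 2(a).* We may assume $\kappa>0$. Since $\bar{\mathbf u}_k=\sum_{l<k}\mathbf A^l\mathbf F\mathbf e_0$, the residue theorem gives

$$\mathbf e_k=\mathbf e_0-\frac1{2\pi i}\oint_\Gamma\frac{s^k}{s-1}\,\mathbf H\mathbf R(s)\mathbf F\mathbf e_0\,ds .$$

Row $j$ of $\mathbf H\mathbf R(s)\mathbf F$ consists of coefficients of $V(z^{-1})y(z)$, where $y=\mathbf R(s)P_n(z^jG^-(z^{-1}))$.

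On the right half of $\Gamma$, apply (ii) with $X=V(z^{-1})/\kappa_2$ and $Y=G^-(z^{-1})/\kappa_1$. This gives $\|\mathbf H\mathbf R\mathbf F\|_\infty\lesssim\kappa r\log r$.

On the left half, these $X$ and $Y$ are bounded by $\sqrt2$. Applying (ii) to their multiples by $\sqrt{|\lambda|/2}$ gives $\|\mathbf H\mathbf R\mathbf F\|_\infty\lesssim\kappa r\log r/|\lambda|$. Also $|s-1|\ge1$ there. The claim now follows from (1). ∎

## IV. Proof of the Resolvent Estimate

By scaling and conjugation, we take $\lambda=e^{i\gamma}$ with $0\le\gamma\le3\pi/4$. We may assume that $a$ has degree exactly $r$, by adding $\varepsilon(1+\cos r\theta)$ and letting $\varepsilon\to0$ with $n$ fixed. Part (i) is the bound $\|Xy\|_1\lesssim r$ in the case $X=Y=1$, so we treat both parts together.

We use the following standard facts.

- **(F1)** On the circle, $M_\mu$ is of weak type $(1,1)$ and is bounded on $L^q(\mu)$ for $q>1$, with constants independent of $\mu$. Convolution of $u\ge0$ with a nonnegative symmetric decreasing kernel is at most the integral of the kernel times $Mu$. Also $\mathcal P[u]^*\approx Mu$. See [13].
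- **(F2)** For $\tau>1$, the weight $W_1=(M(W^\tau))^{1/\tau}$ satisfies $MW_1\le C_\tau W_1$ [14].
- **(F3)** If $MW_1\le KW_1$, then $\int_{\{|\tilde u|>t\}}W_1\le C_Kt^{-1}\int|u|W_1$ [15].

Suppose $\Phi$ is analytic and zero-free on the closed disc, $|\arg\Phi|\le\phi$, and $\tau\phi<\pi/2$. Comparing $|\Phi|^\tau$ with the harmonic function $\operatorname{Re}\Phi^\tau$ gives

$$\mathcal P[|\Phi|^\tau]\lesssim|\Phi|^\tau,\qquad (M(|\Phi|^\tau))^{1/\tau}\lesssim\Phi^*, \tag{2}$$

with constants depending on $\tau$ and $\phi$.

### A. Spectral Factorization

Put $b=a+\lambda$, $\beta=\arg b\in[0,\gamma]$ and $c=\cos(3\pi/8)$. Then

$$c(1+a)\le\operatorname{Re}(e^{-i\gamma/2}b)\le|b|\le1+a,\qquad \beta\lesssim\sin\beta\lesssim(1+a)^{-1}. \tag{3}$$

The roots of $z^rb(z)$ occur in reciprocal pairs, and none lies on the circle. Let $\zeta_1,\dots,\zeta_r$ be those in the disc. Then $b=b_+b_-$, where

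$$b_+(z)=c_0\prod_l(1-\zeta_lz),\qquad b_-(z)=b_+(z^{-1}).$$

Let $E$ be the analytic function with boundary values $\exp((\tilde\beta-i\beta)/2)$, and write $w=|E|$ on the circle. Splitting the Fourier series of $\log b$ gives $\log|b_-/b_+|=\tilde\beta$. Hence

$$|b_+|=|b|^{1/2}/w,\qquad |b_-|=|b|^{1/2}w,\qquad |E(0)|=1. \tag{4}$$

Since $|\arg E|\le3\pi/8$, (2) gives $\int w^{\pm1}\lesssim1$.

The roots are defined in the same way for every $\lambda\notin(-\infty,0]$. Set

$$\mathcal D_\lambda(z)=\sum_l\frac{1+\zeta_lz}{1-\zeta_lz},\qquad D_\lambda=\operatorname{Re}\mathcal D_\lambda .$$

On the circle, $D_\lambda=\sum_l\pi_l$, where $\pi_l=(1-|\zeta_l|^2)/|1-\zeta_lz|^2$. For fixed $z$, the argument principle shows that $\mathcal D_\lambda(z)$ is analytic in $\lambda$. Thus $D_\lambda(z)$ is a *positive harmonic function of $\lambda$* on the slit plane. Harnack's inequality gives $D_\lambda\approx D_1$ for our $\lambda$. We put $d\mu=D_1\,d\theta/2\pi$, a measure of total mass $r$.

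### B. Three Lemmas

The first lemma is a weighted form of the Hankel operator argument behind [12]. Related model space estimates appear in [16].

**Lemma 4.** Let $\varphi$ be bounded, and suppose that $b_+\varphi$ has no frequency above $2r$. Put $I=\int|\varphi|(r+1+D_\lambda)$. Then $\|P_+\varphi\|_1\le2I$, and $|\hat\varphi(m)|\le I/(m+1)$ for $m\ge0$.

Call $\Phi$ *admissible* if it is analytic near the closed disc and satisfies, on the circle,

$$\operatorname{Re}\Phi>0,\qquad |\operatorname{Im}\Phi|\le K(1+a)^{-1/2}\operatorname{Re}\Phi .$$

By (3), the functions $E^{\pm1}$ and $E^{\pm6/5}$ are admissible with an absolute constant $K$.

**Lemma 5.** If $\Phi$ is admissible, then $\int\Phi^*d\mu\le C_K\,r|\Phi(0)|$. Moreover, $\int E^*\,(1/E)^*\,d\mu\lesssim r$.

**Lemma 6.** Let $W_1>0$ be a bounded weight with $MW_1\le KW_1$. There is a polynomial $J$ such that $J/b_+$ is a polynomial of degree less than $n/4$, and

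$$\int W_1|1-J|^2\le\frac{C_K}{n}\Big(\int W_1^{1/2}D_\lambda\Big)^2 .$$

### C. The Half-Line Solution and Its Majorant

Put

$$f=z^jY/b_-,\qquad v=P_+f,\qquad x=v/b_+ .$$

Then $v$ is a polynomial of degree at most $j+r$, or is zero. Since $b_-P_-f$ has only negative frequencies, $P_+(bx)=P_+(z^jY)$. Thus $x$ solves the problem on the half-line.

Let $\eta=|Y|/\sqrt{1+a}\le1$. By (3) and (4), $|f|\le c^{-1/2}\eta/w$. In particular $\int|f|\lesssim1$.

We now construct an analytic majorant for $w^2|v|^2$. The squaring device is related to the proof of the Helson–Szegő theorem [13, Ch. IV]. For $f_1=\operatorname{Re}f$ and $f_2=\operatorname{Im}f$, define

$$\Psi_m=i\big(2P_+f_m-\hat f_m(0)\big),\qquad U=1+|\Psi_1|^2+|\Psi_2|^2 .$$

Then $\operatorname{Im}\Psi_m=f_m$ on the circle, $|\Psi_m(0)|\lesssim1$, and $|v|^2\lesssim U$. With $L=4c^{-3}$, put

$$W=w^2U+L,\qquad \Omega=E^2(1+\Psi_1^2+\Psi_2^2)+L .$$

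The identity $\Psi^2-|\Psi|^2=2i\Psi\operatorname{Im}\Psi$ gives, on the circle,

$$|\Omega-(E^2U+L)|\le2w^2\sqrt U\,|f|\le2c^{-1/2}\eta\,w\sqrt U\le\tfrac c2\,\eta W. \tag{5}$$

The last step uses $W\ge2w\sqrt{UL}$.

Both terms of $e^{i\gamma/2}(E^2U+L)$ have argument in $[-\gamma/2,\gamma/2]$. Hence (5) gives

$$\operatorname{Re}(e^{i\gamma/2}\Omega)\ge cW/2,\qquad |\Omega|\le2W .$$

It follows that $\int W\lesssim|\Omega(0)|\lesssim1$. It also follows that (2) applies to $e^{i\gamma/2}\Omega$ with an absolute $\tau>1$. Define $W_1=(M(W^\tau))^{1/\tau}$ and $Z=(\Omega^*)^{1/2}$. By (2) and (F2),

$$1+w^2|v|^2\lesssim W\le W_1\lesssim Z^2,\qquad MW_1\lesssim W_1. \tag{6}$$

In particular, $\int Z\,d\mu\gtrsim r$.

The function $z^rXx$ is analytic, so

$$z^rXx=P_+\big(z^{j+r}XY/b\big)-P_+\varphi,\qquad \varphi=z^rX\,(P_-f)/b_+ .$$

Apply Lemma 4 to the bounded function $XY/b$ and to its reflection under $z\mapsto z^{-1}$. This gives $\|XY/b\|_1\lesssim r$, which bounds the first term. For the second term, $|\varphi|\lesssim w(|f|+|v|)\lesssim\sqrt W$, and Lemma 4 applies again. Therefore

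$$\|Xx\|_1\lesssim r+\int\sqrt W\,(r+1+D_\lambda)\lesssim\int Z\,d\mu. \tag{7}$$

### D. Finite Trial Length

Time reversal commutes with $\mathbf T$ and preserves the hypotheses on $X$ and $Y$. We may therefore assume from the outset that $j\le(n-1)/2$. We claim that

$$\|Xy\|_1\lesssim\int Z\,d\mu. \tag{8}$$

Write $\|u\|_a^2=\int(1+a)|u|^2$. Then $\|Xu\|_2\le\|u\|_a$. Note also that $Xy$ has at most $n+2r$ nonzero coefficients.

Suppose first that $n<4r$. By (3),

$$c\|y\|_a^2\le\Big|\int b|y|^2\Big|=\Big|\int z^jY\bar y\Big|\le\|y\|_a .$$

Hence $\|Xy\|_1\lesssim\sqrt r$, which implies (8).

Now let $n\ge4r$, and take $J$ from Lemma 6. Then $xJ=v\cdot(J/b_+)$ is a polynomial of degree less than $n$. Since $P_n(b(x-y))=0$, the usual Galerkin argument gives

$$c\|x-y\|_a^2\le\Big|\int b\,(x-y)\,\overline{(x-xJ)}\Big|\le\|x-y\|_a\,\|x(1-J)\|_a .$$

By (3), (4), (6) and Lemma 6,

$$\|x-y\|_a^2\lesssim\int w^2|v|^2|1-J|^2\lesssim\int W_1|1-J|^2\lesssim\frac1n\Big(\int Z\,d\mu\Big)^2 .$$

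Summing over the support of $Xy$ gives

$$\|Xy\|_1\le\|Xx\|_1+\sqrt{n+2r}\,\|x-y\|_a .$$

Together with (7), this proves (8).

### E. Size of the Majorant

*Part (i).* Here $\eta=(1+a)^{-1/2}$. Put $\Phi=\Omega/E$. On the circle, the terms $EU$ and $L/E$ have arguments $\mp\beta/2$, and their moduli add up to $W/w$. Dividing (5) by $w$ gives

$$\operatorname{Re}\Phi\ge\frac{cW}{2w},\qquad |\operatorname{Im}\Phi|\le\frac{(\beta+c\eta)W}{2w}.$$

By (3), $\Phi$ is admissible with an absolute constant. Also $|\Phi(0)|\lesssim1$.

Since $w\le\sqrt W$, we have $|\Omega|\lesssim|\Phi|^2$ on the circle. The function $\Phi$ is zero-free, so this inequality extends to the disc. Thus $Z\lesssim\Phi^*$. Lemma 5 and (8) now prove (i).

*Part (ii).* Here $\eta$ need not be small where $a$ is large, so the preceding argument does not apply. We first show that

$$|v|\lesssim\log r\cdot M(1/w)\quad\text{on the circle}. \tag{9}$$

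Let $\ell=j+r$. If $\ell<0$, then $v=0$, so assume $\ell\ge0$. Put

$$R(z)=z^rY(z^{-1})/b_+(z)=\sum_{m\ge0}R_mz^m .$$

Then $f(z)=z^\ell R(z^{-1})$. Hence $|v(z)|=|(S_\ell R)(z^{-1})|$, where $S_\ell$ is the Fourier partial sum of order $\ell$. We have $|R|\lesssim w$, and $\int w\,d\mu\lesssim r$ by Lemma 5. Lemma 4 therefore gives $|R_m|\lesssim r/(m+1)$.

Let $h=\lfloor(\ell+1)/r\rfloor+1$, and consider the de la Vallée Poussin mean $h^{-1}\sum_{m=\ell}^{\ell+h-1}S_mR$. It differs from $S_\ell R$ by at most

$$\sum_{\ell<m<\ell+h}|R_m|\lesssim1 .$$

Its kernel is bounded by $C\min(\ell+h,\ |\theta|^{-1},\ h^{-1}\theta^{-2})$. The integral of this bound is $\lesssim\log r$, because $\ell/h<r$. By (F1), $|v|\lesssim1+\log r\cdot M|f|$. Finally $|f|\lesssim1/w$, and $M(1/w)\ge\int1/w\ge1$ by Jensen's inequality. This proves (9).

Since $\overline{P_+\bar f}=f-v+\hat f(0)$, we have $|\Psi_m|\lesssim1+|f|+|v|$ on the circle. Put $W_2=(M(w^{-6/5}))^{5/6}$, which dominates $M(1/w)$. By (9), (F1), (F2) and (2),

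$$\Psi_m^*\lesssim\log r\cdot MW_2\lesssim\log r\cdot W_2\lesssim\log r\cdot(1/E)^* .$$

Both $E^*$ and $(1/E)^*$ are at least $1$. The definition of $\Omega$ therefore gives $Z\lesssim\log r\cdot E^*(1/E)^*$. Lemma 5 and (8) prove (ii). ∎

## V. Worst-Case Designs

Both constructions use widely separated time scales, a familiar way to test bounds of the type in [12]. In both, $Q_u=Q_e=1$ and $\alpha=1/\max|G^-|^2$.

### A. Proof of Theorem 1(b)

Let $m=\lfloor r/2\rfloor$. For a small $\xi>0$, put $\cos\theta_l=\xi^l$ with $\theta_l\in(0,\pi/2)$, and take

$$G^-(z)=\prod_{l=1}^m(1-2\xi^lz+z^2).$$

Then $0\le A\le1$, and $A=1$ exactly at the points $\pm\theta_l$. Near $\theta_l$,

$$A=1-\sigma_l(\theta-\theta_l)^2+O(|\theta-\theta_l|^3),\qquad \sigma_l=\alpha4^m\sin^2\theta_l\prod_{p\ne l}(\xi^l-\xi^p)^2 .$$

As $\xi\to0$, the product is asymptotic to $\xi^{l(l-1)+2l(m-l)}$. Hence $\sigma_{l+1}/\sigma_l\sim\xi^{2(m-l-1)}$, which tends to zero for $l\le m-2$.

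Let $\Gamma_l$ be the centered Gaussian density of variance $2\sigma_l$. Choose $\delta>0$ so small that $\Gamma_l$ has mass greater than $1-\varepsilon/m$ on

$$I_l=\{x:\ \delta\sqrt{\sigma_l}<|x|<\sqrt{\sigma_l}/\delta\}.$$

This mass depends only on $\delta$. Then fix $\xi$ so small that $I_1,\dots,I_{m-1}$ are disjoint.

Let $c_k(t)$ be the coefficient of $z^t$ in $A^k$. Rescale $\theta\mp\theta_l$ by $\sqrt k$ near each maximum and apply dominated convergence. As $k\to\infty$, uniformly in $t$,

$$\sqrt k\,c_k(t)=\sum_{p=1}^m2\cos(\theta_pt)\,\Gamma_p(t/\sqrt k)+o(1).$$

Multiply by $k^{-1/2}\cos(\theta_lt)$ and sum over $t\in\sqrt k\,I_l$. The terms oscillating at the nonzero frequencies $\theta_l\pm\theta_p$ vanish in the limit, by summation by parts. The remaining Riemann sum tends to $\int_{I_l}\Gamma_l(x)\,dx$. Adding over $l\le m-1$ gives $\|c_k\|_1>m-1-\varepsilon$ for large $k$.

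Fix such a $k$ and take $n=2kr+1$. The middle row of $\mathbf A^k$ is then $c_k$. Finally, keep $\alpha$ and replace $G^-(z)$ by $G^-((1+\delta')z)$. For small $\delta'>0$, the plant is strictly non-minimum phase and $\rho<1$. The strict inequality persists by continuity. ∎

### B. Proof of Theorem 2(b)

Let $B=\sum_tB_tz^t$ be a real Blaschke product of degree $r$, and let $G^-$ be its numerator. Then $\rho<1$.

The error $\mathbf e_k=(\mathbf I-\alpha\mathbf H\mathbf H^T)^k\mathbf e_0$ converges to $\boldsymbol\Pi_n\mathbf e_0$, where $\boldsymbol\Pi_n$ is the orthogonal projection onto the complement of the range of $\mathbf H$. As $n\to\infty$, these ranges increase to a dense subspace of $BH^2$. For fixed $j\ge0$, column $j$ of $\boldsymbol\Pi_n$ therefore converges in $\ell^2$ to

$$z^j-Bv_B,\qquad v_B=P_+(z^j\bar B)=\sum_{t\le j}B_tz^{j-t}.$$

By symmetry of $\boldsymbol\Pi_n$ and Fatou's lemma,

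$$\liminf_{n\to\infty}\|\boldsymbol\Pi_n\|_\infty\ge\|Bv_B\|_1-1. \tag{10}$$

Take $j=\lfloor r/2\rfloor$ and $m=r-j$. We spend $j$ zeros on Landau's extremal function [17]. Put

$$K(z)=\sum_{t=0}^j4^{-t}\binom{2t}{t}z^t,\qquad B^\circ(z)=\frac{z^jK(z^{-1})}{K(z)} .$$

The coefficients of $K$ are positive and strictly decreasing. By the Eneström–Kakeya theorem, $K$ has no zero in the closed disc, so $B^\circ$ is a Blaschke product of degree $j$.

Write $v^\circ=v_{B^\circ}$. Since $K^2=(1-z)^{-1}+O(z^{j+1})$, the number $v^\circ(1)$ is the coefficient of $z^j$ in $B^\circ K^2$. Hence

$$\Lambda:=v^\circ(1)=\sum_{t=0}^j16^{-t}\binom{2t}{t}^2\ge1+\sum_{t=1}^j\frac1{4t}>\max\big(1,\tfrac14\log r\big).$$

Each of the other $m$ zeros will convert this overshoot into a slowly decaying tail. Let $\beta_\xi=(\xi-z)/(1-\xi z)$ with $0<\xi<1$, so that $\|\beta_\xi\|_1\le3$. For every $u\in\ell^1$ supported on $t\ge0$,

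$$\lim_{\xi\uparrow1}\|u\beta_\xi\|_1=\|u\|_1+2|u(1)|. \tag{11}$$

To see this, let $u$ first be a polynomial of degree $d$. The first $d+1$ coefficients of $u\beta_\xi$ tend to those of $u$. The remaining coefficients have $\ell^1$ norm $(1+\xi)\xi^d|u(1/\xi)|$. The general case follows by density.

Put $B=B^\circ\beta_{\xi_1}\cdots\beta_{\xi_m}$, and choose $\xi_1,\dots,\xi_m$ successively close to $1$. Every factor has modulus one at $z=1$. By (11), $\|Bv^\circ\|_1$ can be made arbitrarily close to

$$\|B^\circ v^\circ\|_1+2m\Lambda\ge(2m+1)\Lambda .$$

Meanwhile $v_B\to v^\circ$, and $\|B\|_1\le3^m\|B^\circ\|_1$. We can therefore arrange that

$$\|Bv_B\|_1-1>2m\Lambda>\tfrac14r\log r .$$

By (10), $\|\boldsymbol\Pi_n\|_\infty>\frac14r\log r$ for large $n$. A reference attaining this norm proves the claim. ∎

## VI. Numerical Example

First consider the example of [1]: the prototype law with $G^-=1-1.1z$ and $\alpha=0.45$. Here $\|\mathbf A\|_\infty\le0.9955$, so $\mathbf F\mathbf e_k$ decreases monotonically. Put $\xi=1/1.1$. On $0\le t\le n$, the kernel of $\mathbf H^T$ is spanned by $\xi^t$. A constant unit reference therefore gives

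$$e_\infty(t)=\frac{1+\xi}{1+\xi^{n+1}}\,\xi^t,\qquad 0\le t\le n .$$

On long trials, the peak tracking error rises from $1$ to about $1.91$, although the monotonicity test is met. This is the type of growth measured by Theorem 2.

Next take $G^-=(1-1.1z)^2$. For $n\ge5$,

$$\|\mathbf A\|_\infty=|1-7.3041\alpha|+12.144\alpha>1\quad\text{for every }\alpha>0 .$$

The monotonicity test thus fails for every gain. However, $\rho<1$ for $0<\alpha<2/2.1^4$. Both theorems apply on this whole range, with $r=2$ and $\kappa=1$.

## VII. Conclusions

For the zero-padded law with an exact model, the $H_\infty$ condition controls the peak of the learning state uniformly in the trial length. The worst amplification has order $r$. For the tracking error of the prototype law started from zero input, it has order $r\log r$. The same upper bound holds for filtered laws, up to the factor $\kappa$.

We have not optimized the absolute constants. The extremal designs have zeros very close to the unit circle, and they need very long trials and many iterations. Model mismatch generally destroys the symmetry of $\mathbf A$ and is not covered.

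## Appendix A: Proof of Lemma 4

Let

$$B=z^{r+1}\prod_l\frac{z-\bar\zeta_l}{1-\zeta_lz}.$$

On the circle, $\varphi\bar B=b_+\varphi\big/\big(c_0z^{r+1}\prod_l(z-\bar\zeta_l)\big)$, which has only negative frequencies. Hence $\varphi\perp BH^2$.

Let $u_m$ be the orthogonal projection of $z^m$ onto $H^2\ominus BH^2$. Then $z^{m+p}-u_mu_p\in BH^2$, so

$$\hat\varphi(m+p)=\int\varphi\,\overline{u_mu_p}.$$

The Takenaka–Malmquist orthonormal basis of $H^2\ominus BH^2$ consists of $r+1$ unimodular functions and $r$ functions with squared moduli $\pi_l$. By Parseval's identity, $\sum_m|u_m|^2=r+1+D_\lambda$ on the circle.

Summing over the pairs $(m,m)$ and $(m,m+1)$, and using the Cauchy–Schwarz inequality, gives the first claim. Summing over all pairs with a fixed sum gives the second. ∎

## Appendix B: Proof of Lemma 5

*Step 1: the argument of $\mathcal D_\sigma$.* Differentiate $\log(a+\lambda)=\log b_++\log b_-$ in $\theta$. For every $\lambda$ in the slit plane and every $z$ on the circle,

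$$\frac{a'(\theta)}{a(\theta)+\lambda}=\frac i2\big(\mathcal D_\lambda(\bar z)-\mathcal D_\lambda(z)\big).$$

Since $a$ has real coefficients, $\mathcal D_\lambda(\bar z)=\overline{\mathcal D_{\bar\lambda}(z)}$. For $\lambda=\sigma>0$, the identity becomes

$$\operatorname{Im}\mathcal D_\sigma=\frac{a'}{a+\sigma}.$$

If $a(\theta)>0$, take instead $\lambda=ia(\theta)$ and compare imaginary parts. This gives

$$\frac{|a'|}{a}\le\max(D_{ia},D_{-ia})\le3\max\big(\sqrt{a/\sigma},\sqrt{\sigma/a}\big)\,D_\sigma .$$

The last step is Harnack's inequality in the right half-plane of the variable $\sqrt\lambda$. If $a(\theta)=0$, then $a'(\theta)=0$. In either case,

$$|\operatorname{Im}\mathcal D_\sigma|\le3\sqrt{a/\sigma}\,\operatorname{Re}\mathcal D_\sigma. \tag{12}$$

This is an inequality of Bernstein–Szegő type; compare [18].

*Step 2: a mean value property.* In Steps 2 and 3, constants may depend on $K$. Choose $q>1$ with $q\arctan K<\pi/2$. Then $\Phi^q$ is admissible with some constant $K'$. Take $\sigma=9K'^2$, and write $\phi=\arg\Phi$ and $\psi=\arg\mathcal D_\sigma$.

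By (12), $\tan(q|\phi|)\tan|\psi|\le1$ on the circle. Equivalently,

$$q|\phi|+|\psi|\le\pi/2 .$$

The left side is subharmonic, so the inequality holds throughout the disc. Since $\tan(q|\phi|)\ge q\tan|\phi|$, it follows that $|\tan\phi\tan\psi|\le1/q$ there. Hence, on the closed disc,

$$\operatorname{Re}(\Phi\mathcal D_\sigma)=\operatorname{Re}\Phi\cdot D_\sigma\,(1-\tan\phi\tan\psi)\approx|\Phi|D_\sigma .$$

Both $\operatorname{Re}(\Phi\mathcal D_\sigma)$ and $D_\sigma$ are harmonic in $z$, and $D_\sigma\approx D_1$ by Harnack's inequality in $\lambda$. We conclude that

$$|\Phi(z)|\approx\frac{\mathcal P[\,|\Phi|D_1](z)}{\mathcal P[D_1](z)},\qquad |z|<1. \tag{13}$$

*Step 3: the first claim.* Write $\langle u\rangle_I$ for the $\mu$-mean of $u$ over an arc $I$. The Poisson kernel is symmetric decreasing. Therefore $\mathcal P[uD_1](z)/\mathcal P[D_1](z)$ is an average of the means $\langle u\rangle_I$ over arcs centered at $\arg z$, and the averaging measure does not depend on $u$. In particular, (13) gives $\Phi^*\lesssim M_\mu|\Phi|$.

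Applying (13) to $\Phi^q$ at $z=0$ gives $\int|\Phi|^qd\mu\lesssim r|\Phi(0)|^q$. Hölder's inequality and (F1) now prove the first claim.

*Step 4: the second claim.* Let $p=6/5$ and $u=w^p$. By (13) at $z=0$, $\int u^{\pm1}d\mu\lesssim r$.

Fix $\theta$, and let $z$ lie on the radius to $e^{i\theta}$. Apply (13) to $E^{\pm p}$, and then Markov's inequality to the average in Step 3. This yields an arc $I_z$, centered at $\theta$, on which both $\langle u^{\pm1}\rangle_{I_z}\lesssim|E(z)|^{\pm p}$ hold. Since $\langle u\rangle_I\langle u^{-1}\rangle_I\ge1$,

$$\langle u^{\pm1}\rangle_{I_z}\approx|E(z)|^{\pm p}.$$

Let $z'$ be another point of the same radius. The arcs $I_z$ and $I_{z'}$ are nested. Put

$$h_+=u\,M_{u\mu}(u^{-1}),\qquad h_-=u^{-1}M_{u^{-1}\mu}(u).$$

The number $1/\langle u\rangle_{I_{z'}}$ is the $u\mu$-mean of $u^{-1}$ over $I_{z'}$. If $I_z\subset I_{z'}$, it follows that

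$$|E(z)/E(z')|^p\lesssim\frac{\langle u\rangle_{I_z}}{\langle u\rangle_{I_{z'}}}\le\langle h_+\rangle_{I_z}\le M_\mu h_+(\theta).$$

If $I_{z'}\subset I_z$, the same argument with $u^{-1}$ gives the bound $M_\mu h_-(\theta)$. Hence

$$\big(E^*(1/E)^*\big)^p\lesssim M_\mu(h_++h_-).$$

By the Cauchy–Schwarz inequality and (F1) on $L^2(u^{\pm1}\mu)$,

$$\int h_\pm\,d\mu\lesssim\Big(\int u\,d\mu\Big)^{1/2}\Big(\int u^{-1}d\mu\Big)^{1/2}\lesssim r .$$

The weak type bound in (F1) now gives $\mu\{E^*(1/E)^*>t\}\lesssim r\,t^{-p}$. Since $p>1$ and $\mu$ has mass $r$, integration in $t$ completes the proof. ∎

## Appendix C: Proof of Lemma 6

Constants in this appendix may depend on $K$. We use polynomials with a prescribed zero, of the kind studied in [19].

For $d\ge1$, let $K_d=(1+z+\dots+z^d)/(d+1)$. The Fejér–Riesz theorem gives a polynomial $\chi_d$ of degree $d$, with no zero in the open disc, such that $\chi_d(0)>0$ and $|\chi_d|^2=1-|K_d|^2$ on the circle. In particular, $\chi_d(1)=0$ and $|\chi_d|\le1$.

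Put $\omega_d=-\log|\chi_d|$ on the circle. We claim that

$$0\le\omega_d(\theta)\lesssim\log\big(1+(d\theta)^{-2}\big),\qquad |\theta|\le\pi. \tag{14}$$

If $(d+1)|\theta|\ge2\pi$, this follows from $|K_d|\le\pi/((d+1)|\theta|)\le1/2$. Otherwise it follows from

$$1-|K_d|^2=\frac2{(d+1)^2}\sum_{s,t=0}^d\sin^2\frac{(s-t)\theta}2\gtrsim(d\theta)^2 ,$$

where we keep only the terms with $|s-t|\le(d+1)/2$.

The right side of (14) is symmetric decreasing, and its integral is $\lesssim1/d$. By (F1) and the hypothesis on $W_1$, we have $\omega_d*W_1\lesssim W_1/d$.

We now allot degree to each root in proportion to its weight. Define

$$m_l=\int\pi_lW_1^{1/2},\qquad m=\sum_lm_l=\int W_1^{1/2}D_\lambda,\qquad d_l=\Big\lceil\frac{nm_l}{4m}\Big\rceil,$$

and put $J(z)=\prod_l\chi_{d_l}(\zeta_lz)$. Then $J/b_+$ is a polynomial of degree $\sum_l(d_l-1)<n/4$.

Let $I_l$ be the arc of length $1-|\zeta_l|$ centered at the peak of $\pi_l$. At each point of $I_l$, we have $\int\pi_lW_1\lesssim MW_1\lesssim W_1$. Since $\int\pi_l\mathbf 1_{I_l}\gtrsim1$, it follows that $\int\pi_lW_1\lesssim m_l^2$.

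Each $\chi_d$ is outer, so $\omega:=-\log|J|=\sum_l\omega_{d_l}*\pi_l$ on the circle. Therefore

$$\int\omega W_1\lesssim\sum_l\frac1{d_l}\int\pi_lW_1\lesssim\sum_l\frac{m_l^2}{d_l}\le\frac{4m^2}n .$$

Finally, $\log J=-(\omega+i\tilde\omega)$ with $\omega\ge0$. Hence $|1-J|\le\min(2,|\omega+i\tilde\omega|)$. By (F3) and Markov's inequality,

$$\int W_1|1-J|^2\le\int_0^22t\Big(\int_{\{|\omega+i\tilde\omega|>t\}}W_1\Big)dt\lesssim\int\omega W_1\lesssim\frac{m^2}n .\qquad\blacksquare$$
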